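\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\as}{\mathrel{:\!\cdot}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\df}[1]{\textit{\textbf{#1}}}

\begin{document}

\title{From Lepage's postulates to boolean proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Analogical Proportions, Universal Algebra, Median Algebras, Tame Congruence Theory}

\begin{abstract}
In Anti\'c's algebraic framework, analogical proportions between booleans reproduce the models of Klein and of Miclet and Prade. They obey Lepage's postulates, which fail in general. We prove a converse for finite algebras in which every element is named. Suppose that such an algebra has a majority or a Mal'cev polynomial, as every expansion of a lattice or of a group does. Then it satisfies Lepage's postulates if and only if it is a subdirect product of two-element algebras and its proportions are computed coordinatewise by the two boolean models. We determine exactly which subdirect products occur. We also determine the finite algebras with all elements named that satisfy the postulates and are either simple, or subdirectly irreducible in a congruence modular variety.
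\end{abstract}

\maketitle

\section{Introduction}

An analogical proportion $a:b::c:d$ asserts that $a$ relates to $b$ in the way that $c$ relates to $d$. Anti\'c \cite{Antic22} attaches such a relation to every algebra, by comparing the rewrite rules that turn $a$ into $b$ with those that turn $c$ into $d$. The older, axiomatic approach of Lepage \cite{Lepage03} asks for four postulates:
\begin{enumerate}
\item symmetry: $a:b::c:d\ \Leftrightarrow\ c:d::a:b$,
\item central permutation: $a:b::c:d\ \Leftrightarrow\ a:c::b:d$,
\item strong inner reflexivity: $a:a::c:d\ \Rightarrow\ d=c$,
\item strong reflexivity: $a:b::a:d\ \Rightarrow\ d=b$.
\end{enumerate}
Only the first holds in every algebra \cite[Theorem 28]{Antic22}. Over $\{0,1\}$, however, the two approaches meet. The boolean domains studied in \cite{Antic24} satisfy all four postulates, and each yields either the model of Klein \cite{Klein82} or that of Miclet and Prade \cite{Miclet09}. That paper closes by asking where boolean proportions belong within universal algebra.

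The \textbf{purpose of this paper} is to show that, in a wide class of finite algebras, they are the only proportions compatible with Lepage's postulates. Throughout, algebras are finite, have at least two elements, and have a constant for each element. Our \textbf{main result}, Theorem~\ref{t:main}, concerns algebras with a majority or a Mal'cev polynomial. These include all lattices and groups with arbitrary further operations, and thus rings, modules, and the usual algebras of many-valued logic. If such an algebra satisfies central permutation, then its elements are bit vectors, all its operations act bit by bit, and
\[
a:b::c:d\quad\Leftrightarrow\quad a_i:b_i::c_i:d_i\ \text{ for every coordinate $i$}.
\]
Here coordinate $i$ follows Klein if it admits negation, and Miclet and Prade otherwise. No coordinates are given in advance: they are constructed from the postulate. Conversely, a combinatorial condition on the Klein coordinates says exactly which algebras of bit vectors in this class satisfy it.

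The proof occupies four sections. In Section~\ref{s:retracts} we show that strong inner reflexivity makes the polynomial retracts of an algebra behave like convex sets. Section~\ref{s:malcev} settles the Mal'cev case, where the postulates turn out to be equivalent to transitivity. For these algebras this answers \cite[Problem 32]{Antic22}, which asks when proportions are transitive. Section~\ref{s:majority} constructs the coordinates in the majority case, and Section~\ref{s:coupling} determines how they may interact.

In Section~\ref{s:irreducible} we drop the hypothesis on polynomials and turn to irreducible algebras. A simple algebra satisfies the postulates if and only if it has two elements or has the same polynomials as $(\Z_p,x\mapsto x+1)$ for a prime $p$. In the latter case
\[
a:b::c:d\quad\Leftrightarrow\quad a-b=c-d.
\]
A subdirectly irreducible algebra in a congruence modular variety satisfies the postulates if and only if it has two elements. Section~\ref{s:comparison} discusses earlier work.

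\section{Preliminaries}\label{s:prelim}

We use the terminology of \cite{BS81}. In the whole paper, $\A$ is a finite algebra with universe $A$, where $|A|\ge2$ and every element is named by a constant. Its term functions are therefore its \df{polynomials}. For terms or polynomials $s,t$ in a common list of $n$ variables, put
\[
R(s,t):=\{(s(\mathbf o),t(\mathbf o))\mid\mathbf o\in A^n\}.
\]

\begin{defi}[\cite{Antic22,Antic24}]
A \df{justification} is a rule $s\to t$, where $s,t$ are terms and each variable of $t$ occurs in $s$. It is \df{trivial} if $R(s,t)=A^2$. Let ${\uparrow}(a\to b\as c\to d)$ be the set of justifications with $(a,b),(c,d)\in R(s,t)$. The \df{arrow proportion} $a\to b\as c\to d$ holds if this set has a non-trivial member and is not properly contained in ${\uparrow}(a\to b\as c\to d')$ for any $d'$. The \df{analogical proportion} $a:b::c:d$ holds if all of
\[
a\to b\as c\to d,\qquad b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a
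\]
hold.
\end{defi}

The original definition has a further clause for arrows with only trivial justifications. It never applies here, because the constant rule $a\to b$ is non-trivial.

Symmetry and \df{inner symmetry}, $a:b::c:d\Leftrightarrow b:a::d:c$, hold by definition. Together they can move any of the four terms to any position. Moreover, $a:b::a:b$ and $a:a::c:c$ always hold \cite[Theorem 28]{Antic22}. The constant rule $a\to b$ yields strong reflexivity. Hence central permutation implies strong inner reflexivity, so that \emph{Lepage's four postulates are together equivalent to central permutation}. Transitivity of $::$ as a relation on pairs also implies strong inner reflexivity, since $c:c::a:a$ and $a:a::c:d$ then give $c:c::c:d$.

A \df{majority polynomial} $m$ and a \df{Mal'cev polynomial} $p$ are defined by
\[
m(x,x,y)=m(x,y,x)=m(y,x,x)=x,\qquad p(x,y,y)=p(y,y,x)=x.
\]
If either exists, then $m(s,s,y)$ or $p(s,y,y)$ adds a variable $y$ to a term $s$ without changing its value. Every pair of polynomials then comes from a justification. In an arbitrary algebra, this is true of every pair of non-constant unary polynomials.

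Parts (a) and (b) below are forms of the Uniqueness Lemma and the Functional Proportion Theorem of \cite{Antic22}.

\begin{lem}\label{l:test}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $T$ be an intersection of sets $R(s,t)$ for which both $s\to t$ and $t\to s$ are justifications. Suppose that each of $(a,b)$ and $(c,d)$ lies in $T$, is the only point of $T$ with its first entry, and is the only point of $T$ with its second entry. Then $a:b::c:d$.
\item If unary polynomials $f,g$ satisfy $f(a)=b$, $f(c)=d$, $g(b)=a$, $g(d)=c$, then $a:b::c:d$.
\item Let $\A$ have a majority or a Mal'cev polynomial, and let $a:b::c:d$. Suppose that every $R(s,t)$ containing $(a,b),(c,d)$ contains $(c,d')$. Then every $R(s,t)$ containing $(a,b),(c,d')$ contains $(c,d)$. In particular, every polynomial that takes the values $b$ and $d'$ takes the value $d$.
\end{enumerate}
\end{lem}
\begin{proof}
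(a) All the given rules justify $a\to b\as c\to d$. For each $d'\ne d$ one of them omits $(c,d')$, and that rule is non-trivial. The other three arrow proportions follow in the same way.

(b) If $a=c$, then $b=d$. Otherwise apply (a) to $R(x,f(x))\cap R(g(x),x)$.

(c) The first statement is the maximality condition. For the second, apply it to $R(x,t(\mathbf y))$, where $x$ is a new variable.
\end{proof}

For booleans $a,b,c,d$, \df{Klein's model} is the relation $a+b=c+d$ modulo $2$. The \df{Miclet--Prade model} is the relation $a-b=c-d$ in $\Z$. They differ only on $0:1::1:0$ and $1:0::0:1$. A two-element algebra is \df{Klein} if negation is one of its polynomials. Otherwise all its polynomials are monotone, and we call it \df{monotone}. The next lemma is the dichotomy of \cite{Antic24}. We include a proof because we allow arbitrary connectives.

\begin{lem}\label{l:two}
Proportions follow Klein's model in a Klein algebra, and the Miclet--Prade model in a monotone algebra.
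\end{lem}
\begin{proof}
The six quadruples $a:b::a:b$ and $a:a::c:c$ are proportions. The eight with an odd number of ones are excluded by strong reflexivity and the symmetries. If negation is available, Lemma~\ref{l:test}(b) gives the remaining two. In a monotone algebra, every justification of $0\to1\as1\to0$ also justifies $1\to1$, on setting all variables to $1$. The rule $x\to1$ shows that the resulting inclusion is proper.
\end{proof}

\section{Boolean representations}\label{s:main}

\begin{defi}
A \df{boolean representation} identifies $\A$ with a subdirect product of algebras $\B_i$ on $\{0,1\}$, $i\in I$, such that distinct coordinates induce distinct partitions of $A$. Coordinate $i$ is Klein or monotone according as $\B_i$ is. We write $x^i$ for the vector $x$ with coordinate $i$ flipped, and put
\[
\partial_i:=\{x\in A\mid x^i\in A\}.
\]
For $i\ne j$, the pair $(x_i,x_j)$ takes three or four values on $A$. In the first case $i$ and $j$ are \df{dependent}. Distinct coordinates $i,j$ are \df{coupled} if they are dependent, or if there are $a\in\partial_i$, $b\in\partial_j$, and a sequence $i=k_0,k_1,\dots,k_n=j$ such that consecutive coordinates are dependent and $a,b$ differ in each of $k_1,\dots,k_{n-1}$.
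\end{defi}

\begin{thm}[Boolean Representation Theorem]\label{t:main}
Let $\A$ be a finite algebra with all elements named that has a majority or a Mal'cev polynomial. The following are equivalent:
\begin{enumerate}
\item $\A$ satisfies Lepage's postulates.
\item $\A$ has a boolean representation in which no two Klein coordinates are coupled.
\item $\A$ has a boolean representation in which
\[
\A\models a:b::c:d\quad\Leftrightarrow\quad\B_i\models a_i:b_i::c_i:d_i\ \text{ for all $i\in I$}.
\]
\end{enumerate}
In the Mal'cev case, these conditions are also equivalent to strong inner reflexivity, to transitivity, and to $\A$ being a direct product of two-element algebras.
\end{thm}

The implication (3)$\Rightarrow$(1) holds because both boolean models satisfy central permutation. The rest follows from Theorem~\ref{t:malcev} in the Mal'cev case, and from Theorems~\ref{t:majority} and~\ref{t:coupling} in the majority case.

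\begin{cor}
If an algebra as in Theorem~\ref{t:main} satisfies central permutation, then $A$ can be identified with a subset of a group $\Z_2^k\times\Z^l$ so that $a:b::c:d$ holds iff $a-b=c-d$. In particular, proportions are transitive, and every equation $a:b::c:x$ has at most one solution.
\end{cor}
\begin{proof}
Use (3), reading Klein coordinates in $\Z_2$ and monotone coordinates in $\Z$.
\end{proof}

For example, with all elements named, a finite lattice satisfies the postulates iff it is distributive, and a finite group iff it has exponent $2$. A finite ring with identity, Heyting algebra, or MV-algebra satisfies them iff it is boolean.

\begin{exa}
Let $A=\{00,10,01\}$ with the coordinatewise majority operation. Adding the map $x\mapsto(0,\neg x_2)$ gives one monotone and one Klein coordinate, so the postulates hold although $\A$ is not a direct product. Adding $x\mapsto(\neg x_1,0)$ as well gives two coupled Klein coordinates, so the postulates fail.
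\end{exa}

\section{Retracts}\label{s:retracts}

A \df{retraction} is a unary polynomial $e$ with $ee=e$, and its image is a \df{retract}. An \df{edge} is a retract with two elements. We write $\Fix f$ for the set of fixed points of $f$.

\begin{lem}\label{l:ret}
Assume strong inner reflexivity, and let $f,g$ be unary polynomials.
\begin{enumerate}[label=(\alph*)]
\item If $f$ and $g$ have a common fixed point and $g(f(c))=c$, then $f(c)=c$.
\item If $\Fix f\ne\emptyset$, then the idempotent power of $f$ is a retraction onto $\Fix f$. Non-empty intersections of retracts are retracts.
\item Let $\{u,v\}$ be an edge on which $f$ and $g$ are non-constant. If $f(u)=g(u)$, then $f(v)=g(v)$. In particular, a polynomial fixing $u$ sends $v$ to $u$ or $v$.
\item Let $a,c$ lie in a retract $W$. Suppose that $f(a)=g(a)=a$, that $f(c)=g(c)=d\ne a$, and that $f(x)\ne g(x)$ for all other $x\in W$. Then $c=d$.
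\end{enumerate}
\end{lem}
\begin{proof}
(a) If $a$ is the common fixed point, Lemma~\ref{l:test}(b) gives $a:a::c:f(c)$.

(b) If $f^n(c)=c$, then $f(c)=c$ by (a) with $g=f^{n-1}$. If the images of retractions $e,e'$ meet, then (a) gives $\Fix(ee')=e(A)\cap e'(A)$.

(c) Let $e$ retract onto $\{u,v\}$. Lemma~\ref{l:test}(a), applied to $R(fe,ge)$, gives $f(u):g(u)::f(v):g(v)$. For the last statement, take the identity as $g$.

(d) Let $e$ retract onto $W$. Then $R(e,fe)\cap R(e,ge)=\{(a,a),(c,d)\}$, so $a:a::c:d$.
\end{proof}

Thus, under strong inner reflexivity, any two elements $a,c$ lie in a least retract $[a,c]$, and \emph{a polynomial that fixes $a$ and $c$ fixes every point of $[a,c]$}. We use this without further comment.

\section{Mal'cev polynomials}\label{s:malcev}

In the presence of a Mal'cev polynomial, only Klein's model survives.

\begin{thm}\label{t:malcev}
Let $\A$ have a Mal'cev polynomial. If $\A$ satisfies strong inner reflexivity or has a boolean representation, then it is a direct product of two-element algebras. In any such product, all factors are Klein, and $a:b::c:d$ holds iff $a+b=c+d$ in $\Z_2^I$.
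\end{thm}

A \df{cell} is a minimal retract among those with at least two elements. We state the next lemma in the generality needed in Section~\ref{s:irreducible}.

\begin{lem}\label{l:cell}
Let $\A$ satisfy strong inner reflexivity, and let $e$ retract onto a cell $U$. Suppose that a polynomial $q$ restricts to a Mal'cev operation $U^3\to U$.
\begin{enumerate}[label=(\alph*)]
\item $U$ has the structure of an elementary abelian $2$-group such that the maps $U\to U$ induced by polynomials are exactly the translations and the constants.
\item Suppose also that a polynomial $p$ satisfies $p(y,y,x)=x$ on $A$ and $p(x,y,y)=x$ on $U$. Then every unary polynomial with values in $U$ is constant or of the form $e(x)+c$. Consequently $\ker e$ is a congruence, and so is $\ker(\chi e)$ for every group homomorphism $\chi:U\to\Z_2$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) A polynomial fixing two points of $U$ fixes all of $U$. For distinct $a,c\in U$, the map $q(c,x,a)$ exchanges $a$ and $c$, so it is an involution of $U$. The group of polynomial permutations of $U$ is therefore transitive. By Lemma~\ref{l:ret}(a), only its identity has a fixed point. So it acts regularly, and its other elements are the involutions just found. Identify $U$ with this group.

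Suppose that a polynomial map $f:U\to U$ is neither bijective nor constant. After a translation, $f(0)=0$. Since $U$ is a cell, some power of $f$ is constantly $0$. Let $h$ be the last non-constant power, so that $h^2=0$, and choose $c$ with $b:=h(c)\ne0$. The polynomial $q(x,h(x),0)$ fixes $0$ and $b$, hence also $c$. Thus $q(c,b,0)=c=q(c,0,0)$. This contradicts the injectivity of $q(c,x,0)$, as $c\ne0$.

(b) Let $f:A\to U$ be a polynomial. First suppose that $f(x)=x+c$ on $U$. Given $a\in A$, put $k=f(a)+e(a)$. The polynomial $p(f(x)+k,e(x),x)$ fixes $a$ and acts on $U$ as translation by $c+k$. Lemma~\ref{l:ret}(a) gives $c=k$, that is, $f(a)=e(a)+c$.

Now suppose that $f$ has the constant value $k$ on $U$. For each $c\in U$, the polynomial $e(p(f(x),k,e(x)+c))$ is translation by $c$ on $U$. By the first case it equals $e(x)+c$ everywhere. Evaluating at $a$, with $c=e(a)+k$, gives $f(a)=k$.

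Finally, applying this description to $eg$ shows that every unary polynomial $g$ preserves $\ker e$ and $\ker(\chi e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:malcev}]
Let $p$ be the Mal'cev polynomial. Assume strong inner reflexivity, and let $a\ne c$. The retract $[a,c]$ contains a cell $U=e(A)$, and Lemma~\ref{l:cell} applies with $q=ep$. If $e(a)=e(c)=k$, then $p(k,e(x),x)$ would fix $a$ and $c$ while being constant on $U$. So $e(a)\ne e(c)$, and some congruence $\ker(\chi e)$ with two classes separates $a$ from $c$. Hence $\A$ has a boolean representation. In a congruence permutable variety, a subdirect product of finitely many simple algebras is isomorphic to the direct product of some of them \cite[\S IV.10]{BS81}. This proves the first statement.

Now let $A=\{0,1\}^I$ be such a product. For $v\in A$ put $\sigma(x)=p(0,x,v)$. This map is negation where $v_i=1$ and is idempotent where $v_i=0$. Hence
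\[
p(\sigma(x),\sigma\sigma(x),x)=x+v.
\]
So all translations are polynomials, and all factors are Klein. By Lemma~\ref{l:test}(b), $a+b=c+d$ implies $a:b::c:d$.

Conversely, let $a:b::c:d$. Images of polynomials, and the sets $R(s,t)$, are the products of their projections to the coordinates. Consider a coordinate $i$ with $a_i\ne c_i$ and $b_i=d_i$. We claim that
\begin{equation}\label{e:forced}
\text{every polynomial $r$ taking the values $b$ and $d$ is non-constant in coordinate $i$.}
\end{equation}
Let $c'$ agree with $c$ where $b$ and $d$ differ, and with $a$ elsewhere. In each coordinate, $(d,c')$ agrees with $(b,a)$ or with $(d,c)$. By Lemma~\ref{l:test}(c) applied to $b:a::d:c$, every polynomial taking the values $a$ and $c'$ takes the value $c$. The polynomial $r+a+b$ takes the values $a$ and $a+b+d$, hence $c'$, hence $c$. This proves \eqref{e:forced}.

It follows that all polynomials of $\B_i$ are affine over $\Z_2$. Otherwise conjunction is a polynomial of $\B_i$, induced by a polynomial $g$ of $\A$. Then $h(x)=p(g(x,0),g(x,0^i),x)$ sets coordinate $i$ to $0$ and keeps the others, and $h(x+b)+b$ contradicts \eqref{e:forced}.

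Let $R(s,t)$ contain $(a,b)$ and $(c,d)$. In a coordinate $i$ as above, its projection is an affine subspace of $\Z_2^2$. It has at least three points by \eqref{e:forced}, so it is all of $\Z_2^2$. In every other coordinate, $(c,a+b+c)$ agrees with $(a,b)$ or $(c,d)$. Thus $(c,a+b+c)\in R(s,t)$. Lemma~\ref{l:test}(c), applied to $R(x,x+a+b)$, gives $d=a+b+c$.
\end{proof}

\section{Majority polynomials}\label{s:majority}

In this section $\A$ has a majority polynomial $m$ and satisfies central permutation.

\begin{thm}\label{t:majority}
Under these assumptions, $\A$ has a boolean representation.
\end{thm}

We first find coordinates on the set $A$, using only strong inner reflexivity. Central permutation then shows that the operations respect them. A \df{side} of coordinate $i$ is a set $\{x\in A\mid x_i=\varepsilon\}$, and an \df{$i$-edge} is a pair $\{x,x^i\}\subseteq A$.

\begin{lem}\label{l:coord}
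The set $A$ embeds into some $\{0,1\}^I$ so that:
\begin{enumerate}[label=(\alph*)]
\item the coordinates induce distinct partitions, their sides are retracts, and each $\partial_i$ is non-empty;
\item the edges are exactly the $i$-edges, $i\in I$, and each retract is connected by the edges it contains;
\item a retract containing exactly one end of an $i$-edge lies in a side of $i$.
\end{enumerate}
Moreover, every unary polynomial maps an edge to an edge or a point.
\end{lem}
\begin{proof}
The polynomials $m(a,b,x)$ and $m(a,x,c)$ fix $[a,b]$ and $[a,c]$, respectively. Therefore
\begin{equation}\label{e:ties}
[a,b]=[a,c]\quad\Rightarrow\quad c=m(a,b,c)=b.
\end{equation}
Given $a\ne c$, choose $b\in[a,c]\setminus\{a\}$ with $[a,b]$ minimal. By \eqref{e:ties}, $\{a,b\}$ is an edge and $[b,c]\subsetneq[a,c]$. By induction, $[a,c]$ contains a path from $a$ to $c$.

For an edge $\{u,v\}$ put $H(u,v)=\{a\mid v\notin[a,u]\}$. By \eqref{e:ties}, the sets $H(u,v)$ and $H(v,u)$ cover $A$. Suppose that $a$ lies in both. The retractions onto $[a,u]$ and $[a,v]$ then fix $a$ and, by Lemma~\ref{l:ret}(c), send $v$ to $u$ and $u$ to $v$, respectively. This contradicts Lemma~\ref{l:ret}(a). So the two sets partition $A$.

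Consider the unary polynomials $f$ with $f(u)=f(v)=u$. Their fixed-point sets lie in $H(u,v)$. They cover it, as the retractions onto the sets $[a,u]$ show. If $f$ and $g$ are two such polynomials, then $m(x,f(x),g(x))$ is a third, and it fixes $\Fix f\cup\Fix g$. Hence $H(u,v)$ is a fixed-point set, and so a retract.

Let $I$ be the set of these partitions. They separate points: for $a,b,c$ as in the first paragraph, $a\in H(a,b)$ and $c\notin H(a,b)$. By definition, a retract containing $u$ but not $v$ lies in $H(u,v)$. Applying this to both blocks of a partition in $I$ that separates $u$ from $v$, we see that it equals $\{H(u,v),H(v,u)\}$. So the ends of an edge differ in exactly one coordinate. Conversely, two points differing in exactly one coordinate form an intersection of sides, and hence an edge. This proves (a)--(c).

Finally, let $\{u,v\}$ be an edge and $a=f(u)\ne f(v)=c$. Take an edge $\{a,b\}\subseteq[a,c]$. The polynomial $m(a,b,f(x))$ sends $u$ to $a$ and $v$ to $m(a,b,c)=b$. Lemma~\ref{l:ret}(c) gives $c=b$.
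\end{proof}

\begin{lem}\label{l:gate}
Every retract $U$ has a retraction $\gamma_U$ that changes only coordinates that are constant on $U$. If $U$ is a side of $i$, then $\gamma_U$ maps $A\setminus U$ into $\partial_i$.
\end{lem}
\begin{proof}
Let $V\subsetneq W$ be retracts with no retract strictly between them, and let $r$ and $e$ be retractions onto $V$ and $W$. We find a retraction onto $V$ which, on $W$, changes only coordinates constant on $V$. Composing such maps along a maximal chain from $A$ down to $U$ gives $\gamma_U$.

Write $W\setminus V=\{c_1,\dots,c_n\}$. For $\mathbf y\in W^n$ define
\[
q_0(x)=r(x),\qquad q_k(x)=e\bigl(m(x,y_k,q_{k-1}(x))\bigr)\quad(1\le k\le n).
\]
The polynomial $q_n$ fixes $V$ and has values in $W$, so $\Fix q_n$ is $V$ or $W$. For $\mathbf y=(c_1,\dots,c_n)$ it is $W$. Take an edge $\{u,v\}$ with $u\in V$ and $v\in W\setminus V$. Then $r(v)=u$, so for $\mathbf y=(u,\dots,u)$ we have $q_n(v)=u$ and $\Fix q_n=V$.

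Since $W$ is connected, $\Fix q_n$ switches from $W$ to $V$ at some step in which a single parameter moves along an edge $\{y,y'\}$. Fix the other parameters and iterate $q_n$ in $x$ exactly $|A|!$ times. We obtain a binary polynomial $Q$ such that $Q(\cdot,y)$ retracts onto $W$ and $\rho=Q(\cdot,y')$ retracts onto $V$. For $x\in W\setminus V$, the pair $\{x,\rho(x)\}$ is the image of $\{y,y'\}$ under $Q(x,\cdot)$, so it is an edge. By Lemma~\ref{l:coord}(c), its coordinate is constant on $V$, as required.

Now let $U$ be a side of $i$, let $x\notin U$, and put $y=\gamma_U(x)$. Take an edge $\{y,y^k\}\subseteq[y,x]$. Then $x_k\ne y_k$, so $k$ is constant on $U$. Hence $y^k\notin U$, which means $k=i$.
\end{proof}

The next lemma is the only place where we need more than strong inner reflexivity.

\begin{lem}\label{l:distant}
Let $\{a,c\}$ be an $i$-edge and $\{b,d\}$ a $j$-edge, with $a,c\notin\partial_j$ and $b,d\notin\partial_i$. Then $a:b::c:d$ fails.
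\end{lem}
\begin{proof}
Suppose that it holds. Then $a:c::b:d$ by central permutation. Note that $i\ne j$. Let $G$ be the side of $i$ containing $b,d$, and $H$ the side of $j$ containing $a,c$. By inner symmetry we may assume $b\in H$. Let $w$ be the one of $a,c$ that lies in $G$.

The polynomial $\gamma_H$ takes the values $c$ and $b$, but not $d$. By Lemma~\ref{l:test}(c), some $R(s,t)$ contains $(a,c)$ and $(b,d)$ but not $(b,b)$. The map $\gamma_G$ sends $a,c$ to $w$ and fixes $b,d$. Since $b\notin\partial_i$, it sends no other point to $b$. Hence
\[
R_1=R(\gamma_Gs,\gamma_Gt)
\]
contains $(w,w)$ and $(b,d)$ but not $(b,b)$.

Let $e$ retract onto $[w,d]$, and put
\[
R_2=R(\gamma_He,e)=\{(\gamma_H(x),x)\mid x\in[w,d]\}.
\]
This set also contains $(w,w)$ and $(b,d)$, and its points are determined by their second entries. Since $w\notin\partial_j$, its only point with first entry $w$ is $(w,w)$. If $(b,x)\in R_2$, then $x$ differs from $b$ only in coordinates constant on $H$. Each such coordinate other than $j$ has the same value at $w$, $b$ and $d$, so it has that value on all of $[w,d]$. Thus $x\in\{b,d\}$.

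Lemma~\ref{l:test}(a), applied to $R_1\cap R_2$, now gives $w:w::b:d$. This contradicts strong inner reflexivity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:majority}]
We show that the partition of each coordinate $j$ is a congruence. Each side of $j$ is connected by edges of other coordinates. So it suffices to rule out a unary polynomial $f$ and an $i$-edge $\{a,c\}$, $i\ne j$, with $f(a)_j\ne f(c)_j$. Given these, for any $j$-edge $\{u,v\}$ the polynomial
\[
\varphi=\gamma_{\{u,v\}}\,f\,\gamma_{\{a,c\}}
\]
maps $A$ onto $\{u,v\}$, and its fibres are the sides of $i$.

Lemma~\ref{l:test}(a), applied to $R(\gamma_{\{a,c\}},\varphi)$, gives $a:\varphi(a)::c:\varphi(c)$. By Lemma~\ref{l:distant}, the sets $\partial_i$ and $\partial_j$ meet. So we may choose the $j$-edge with $u\in\partial_i\cap\partial_j$. Put $z=u^i$.

If $\varphi$ fixed $u$, it would send $z$ to $v$, contrary to Lemma~\ref{l:ret}(c). So $\varphi(u)=\varphi(v)=v$ and $\varphi(z)=u$. For the same reason $v^i\notin A$, since $\varphi$ would send it to $u$. Thus $[z,v]\subseteq\{z,u,v\}$. The polynomials $\varphi$ and $\gamma_{\{u,v\}}$ fix $v$, send $z$ to $u$, and differ at $u$. Lemma~\ref{l:ret}(d) gives $z=u$, a contradiction.
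\end{proof}

\section{Coupling}\label{s:coupling}

It remains to decide which algebras of bit vectors with a majority polynomial satisfy the postulates.

\begin{thm}\label{t:coupling}
Let $\A$ have a majority polynomial $m$.
\begin{enumerate}[label=(\alph*)]
\item If $\A$ satisfies central permutation, then no two Klein coordinates of the representation constructed in Section~\ref{s:majority} are coupled.
\item In any boolean representation of $\A$ without coupled Klein coordinates, proportions are computed coordinatewise.
\end{enumerate}
\end{thm}

We begin with some facts about an arbitrary boolean representation of $\A$. The polynomial $m$ acts as the majority function in each coordinate. By the Baker--Pixley theorem \cite{BP75}, a set of bit vectors closed under majority contains every vector that it matches in each pair of positions. Two coordinates are dependent iff a side of one is contained in a side of the other. Hence \emph{a vector lies in $A$ iff it respects all inclusions between sides}.

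\begin{lem}\label{l:interpol}
If a map $f:A\to A$ acts in each coordinate $i$ as a unary polynomial of $\B_i$, then $f$ is a polynomial.
\end{lem}
\begin{proof}
The unary polynomials, viewed as bit vectors indexed by $A\times I$, are closed under majority. So it suffices to match two bits $f(x)_i$ and $f(y)_j$ by a polynomial. If $i=j$, lift the given polynomial of $\B_i$. Let $i\ne j$. If the two bits occur together in an element of $A$, use that constant. Otherwise they form the unique missing pair for $i,j$. Since $f(A)\subseteq A$, the pair $(x_i,y_j)$ is missing too, so the identity matches them.
\end{proof}

For a side $H$, let $\gamma_H$ set every coordinate that is constant on $H$ to its value there, and keep the other coordinates. Checking pairs of coordinates shows that $\gamma_H$ maps $A$ onto $H$, so it is a polynomial. This agrees with the earlier notation. We write $\bar H=A\setminus H$.

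\begin{proof}[Proof of Theorem~\ref{t:coupling}(a)]
Suppose that the Klein coordinates $i,j$ are coupled through $a\in\partial_i$, $b\in\partial_j$ and a shortest sequence $i=k_0,\dots,k_n=j$. Then only consecutive members are dependent. If $n=1$, the points $a,b$ may be chosen freely, and we take $a=b$ whenever $\partial_i\cap\partial_j\ne\emptyset$. Replacing $a$ by $a^i$ and $b$ by $b^j$ where necessary, we have $a_i=b_i$ and $a_j=b_j$. Put $c=a^i$ and $d=b^j$. Let $G$ be the side of $i$ containing $c$, and $H$ the side of $j$ containing $d$. Let $\nu$ be a polynomial that negates coordinate $j$.

We claim that some $R(s,t)$ contains $(a,b)$ and $(c,d)$ but not $(c,b)$.

If $n=1$, then $G\cap H=\emptyset$. Take $s=m(a,c,y)$ and $t=m(b,d,\nu(y))$. The inputs $d$ and $c$ give $(a,b)$ and $(c,d)$. If $s=c$, then $y\in G$, so $y\notin H$ and $t=d$.

Let $n\ge2$. For $0<r<n$, let $L_r$ be the side of $k_r$ containing $b$. The values at $a,b,c,d$ show that consecutive sides $L_r$ are comparable, and that
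\begin{equation}\label{e:ends}
G\cap L_1=\emptyset,\qquad H\subset L_{n-1}.
\end{equation}
Since $i,j$ are not dependent, $n\ge3$. By minimality, $H\not\subset L_r$ for $r\le n-2$, and therefore $L_{n-2}\subset L_{n-1}$. Define
\begin{align*}
s&=m\bigl(m(c,b,y),\,m(a,b,y'),\,c\bigr),\\
t_1&=\gamma_H\bigl(m(m(a,b,y),\,m(a,b,y'),\,b)\bigr),\qquad t=m\bigl(t_1,\gamma_{\bar H}(t_1),\nu(y)\bigr).
\end{align*}
Here $\gamma_{\bar H}$ changes only coordinate $j$ of $t_1$, because a side properly contained in $H$ misses $a$ and $b$, and hence misses $t_1$. For a side $L$ containing $b$ but not $a$ we obtain
\begin{align*}
s\in L&\ \Leftrightarrow\ y\in L\text{ and }y'\in L,& s\in G&\ \Leftrightarrow\ y\in G,\\
t\in L&\ \Leftrightarrow\ y\in L\text{ or }y'\in L\text{ or }H\subset L,& t\in H&\ \Leftrightarrow\ y\notin H.
\end{align*}
In their remaining coordinates, $s$ and $t$ agree with $a$ and $b$. So the inputs $(d,a)$ and $(c,b)$ give the values $(a,b)$ and $(c,d)$.

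Suppose that $(s,t)=(c,b)$. Then each $L_r$ contains exactly one of $y,y'$; for $r=n-1$ this uses $L_{n-2}\subset L_{n-1}$. As consecutive sides are comparable, it is the same one for all $r$. Now $y\in G$, so $y\notin L_1$, so $y\notin L_{n-1}$, and so $y\notin H$. Thus $t\in H$, contradicting $t=b$. This proves the claim.

By symmetry, another $R(s,t)$ contains $(a,b)$ and $(c,d)$ but not $(a,d)$. Intersect both sets with
\[
R(m(a,c,x),m(b,d,y))=\{a,c\}\times\{b,d\}.
\]
Lemma~\ref{l:test}(a) gives $a:b::c:d$. If $a=b$, this contradicts strong inner reflexivity. Otherwise $a,c\notin\partial_j$ and $b,d\notin\partial_i$, by our choice if $n=1$ and by \eqref{e:ends} if $n\ge2$. This contradicts Lemma~\ref{l:distant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:coupling}(b)]
Suppose first that $a,b,c,d$ are in proportion in every coordinate. Define $f$ coordinatewise. If $a_i=c_i$, let $f_i$ be the constant $b_i=d_i$. Otherwise let $f_i$ be the identity or the negation, whichever sends $a_i$ to $b_i$. Negation is used only in Klein coordinates, and $f(a)=b$, $f(c)=d$.

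We check $f(A)\subseteq A$ on pairs of coordinates $i,j$. If $f_i$ or $f_j$ is constant, the resulting pair of bits occurs in $b$ or $d$. If both are the identity, there is nothing to check. If both are negation, then $i,j$ are not dependent, by hypothesis. If one is the identity and the other is negation, then $a,b,c,d$ display all four pairs of bits. So $f$ is a polynomial by Lemma~\ref{l:interpol}. In the same way a polynomial sends $b,d$ to $a,c$, and Lemma~\ref{l:test}(b) gives $a:b::c:d$.

Conversely, assume $a:b::c:d$. We call $a,b,c,d$ the \df{terms} and count them by position. A pair of polynomials $(s,t)$ is \df{admissible} if it takes the value $(a,b)$ at some tuple $\mathbf o$ and the value $(c,d)$ at some tuple $\mathbf u$. Since sides are images of polynomials, Lemma~\ref{l:test}(c) gives the following.
\begin{quote}
$(\ast)$ If $(c,d')\in R(s,t)$ for all admissible $(s,t)$, then no side contains $d$ and misses both $b$ and $d'$.
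\end{quote}

For a side $H$, let $s_H$ be the boolean function that tells whether $s(\mathbf x)\in H$ from the bits telling which entries of $\mathbf x$ lie in $H$. If $H\subsetneq L$, then $s_H(\mathbf 0)\le s_L(Y)$ for every $Y$, since a tuple with entries outside $H$ can have any pattern $Y$ of membership in $L$. Consequently:
\begin{quote}
$(\ast\ast)$ We have $s_H(\mathbf 0)=0$ for all admissible $(s,t)$ if some side $L\supsetneq H$ misses $a$ or $c$, or if $H$ belongs to a monotone coordinate and misses $a$ or $c$. The same holds for $t_H$ with $b,d$ in place of $a,c$.
\end{quote}
Call $H$ \df{erasable} if $s_H(\mathbf 0)=t_H(\mathbf 0)=0$ for all admissible $(s,t)$. This notion is invariant under symmetry and inner symmetry, and it passes to smaller sides.

\medskip\noindent\emph{Monotone coordinates.}
Suppose that an erasable side $H$ contains $d$ and misses $b$ and $c$. Apply $\gamma_{\bar H}$ to every entry of $\mathbf u$. This moves the entries out of all sides contained in $H$ and changes nothing else. The value of $(s,t)$ becomes $(c,\gamma_{\bar H}(d))$, contrary to $(\ast)$.

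By the symmetries, no erasable side contains exactly one term. By $(\ast\ast)$, it follows that no side of a monotone coordinate contains exactly one term, or exactly $a$ and $d$. So every monotone coordinate satisfies the Miclet--Prade relation.

\medskip\noindent\emph{Klein coordinates.}
Suppose that a coordinate $j$ violates Klein's relation. By the symmetries, we may assume that a side $H$ of $j$ contains the term $d$ only. Call a side \df{idle} if it is erasable and contains no term. Sides contained in idle sides are idle. Let $\Gamma$ be the graph whose vertices are the coordinates without an idle side, two being adjacent if they are dependent. Call a vertex \df{thin} if it has a side $G$ containing at most one term, and \df{vertical} if it separates $a,c$ from $b,d$.

Consider a thin vertex with side $G$. By the above, it is Klein and $G$ is not erasable. Its neighbours are monotone, since dependent Klein coordinates are coupled. So each neighbour splits the terms evenly and has a side $L\supsetneq G$. By $(\ast\ast)$, either all these sides $L$ contain exactly $b,d$, or they all contain exactly $a,c$. If the vertex has a neighbour, call it \df{right} in the first case and \df{left} in the second.

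For a right vertex $k$, the side $G$ misses $a$ and $c$. By $(\ast\ast)$, every side properly containing $G$ contains both $b$ and $d$. One of $b,d$ lies outside $G$, and flipping it into $G$ respects all inclusions. So $\partial_k$ contains $b$ or $d$. Likewise, $\partial_k$ contains $a$ or $c$ if $k$ is left.

Let $S$ be the component of the thin vertex $j$ in $\Gamma$. Neighbours of thin vertices are vertical. Neighbours of vertical vertices are thin or vertical, because two different even splittings display all four pairs of bits. So $S$ consists of thin and vertical vertices. If $S\ne\{j\}$, then $j$ is right. There is no left vertex in $S$: a shortest path between a left and a right vertex would have only vertical inner vertices, and its ends would be coupled. Hence $a$ and $c$ agree on $S$.

For an admissible pair, build a tuple as follows. Copy the coordinates in $S$ from $\mathbf o$, copy the other vertices of $\Gamma$ from $\mathbf u$, and place all entries outside all idle sides. The entries respect inclusions between sides of vertices of $\Gamma$, because $S$ is a component. They respect the other inclusions because idleness passes to smaller sides. So they lie in $A$. At this tuple, $(s,t)$ takes the value $(c,d')$, where $d'$ agrees with $b$ on $S$ and with $d$ elsewhere. The side $H$ contains $d$ and misses $b$ and $d'$, contrary to $(\ast)$.
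\end{proof}

This completes the proof of Theorem~\ref{t:main}.

\section{Irreducible algebras}\label{s:irreducible}

We now drop the majority and Mal'cev hypotheses and use tame congruence theory \cite[Chapter 2]{HM88}. It attaches \df{minimal sets} to each covering pair $\alpha\prec\beta$ of congruences. These are retracts on which $\alpha$ and $\beta$ differ. The minimal sets of one pair form a single class under polynomial isomorphism, that is, under bijections induced by polynomials in both directions. The minimal sets of all pairs together connect $A$.

\begin{thm}\label{t:simple}
For a finite simple algebra $\A$ with all elements named, the following are equivalent:
\begin{enumerate}
\item $\A$ satisfies Lepage's postulates.
\item $\A$ satisfies strong inner reflexivity.
\item $|A|=2$, or, up to isomorphism, $\A$ has the same polynomials as $(\Z_p,x\mapsto x+1)$ for an odd prime $p$.
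\end{enumerate}
In the last case, $a:b::c:d$ holds iff $a-b=c-d$.
\end{thm}
\begin{proof}
Assume (2). For a simple algebra, the minimal sets are the minimal non-singleton images of unary polynomials. Fix one, $U$. We use three facts from \cite[Chapter 2]{HM88}. The algebra induced on $U$ is simple. Polynomials with image $U$ separate the points of $A$. A polynomial that is non-constant on a minimal set is a polynomial isomorphism from it onto a minimal set.

Let $\Pi$ be the group of polynomial permutations of $U$. By Lemma~\ref{l:ret}(a), only its identity has a fixed point. Every $\Pi$-invariant partition is a congruence of the induced algebra. So either $\Pi$ is regular of prime order, or $|U|=2$ and $\Pi$ is trivial.

Suppose that $\Pi$ is regular. If a minimal set $U'$ meets $U$, some polynomial isomorphism $U\to U'$ fixes a common point, and Lemma~\ref{l:ret}(a) gives $U'=U$. Hence $A=U$. Let $|A|=p$ be odd. By P\'alfy's theorem \cite{Palfy84}, a finite algebra with at least three elements whose non-constant unary polynomials are permutations is either essentially unary or polynomially equivalent to a vector space. The latter is excluded, because $-x$ has a fixed point. This gives (3).

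Suppose that $U=\{u,v\}$ and $\Pi$ is trivial. Orient $U$ from $u$ to $v$, and transport this orientation to all minimal sets. Polynomials map the resulting arcs to arcs or points. By Lemma~\ref{l:ret}(c), no two arcs have the same head or the same tail. The retraction onto $U$ shows that no directed path leads from $v$ to $u$. So $A$ is a directed path $x_0,\dots,x_n$. Take polynomials $f,g$ onto $\{x_0,x_1\}$ separating $x_0,x_1$ and $x_{n-1},x_n$, respectively. Both are monotone along the path. So both fix $x_0$ and send $x_n$ to $x_1$, and they differ elsewhere. Lemma~\ref{l:ret}(d) gives $n=1$.

Now assume (3). Lemma~\ref{l:two} covers $|A|=2$. In $(\Z_p,x\mapsto x+1)$, the equation $a-b=c-d$ implies $a:b::c:d$ by Lemma~\ref{l:test}(b). The converse follows from strong reflexivity if $a=c$ or $b=d$. Otherwise both sides of a justification are translates of a variable. In a non-trivial justification it is the same variable, so $a-b=c-d$. Thus (1) holds, and (1) implies (2).
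\end{proof}

\begin{thm}\label{t:modular}
A finite subdirectly irreducible algebra with all elements named that lies in a congruence modular variety satisfies strong inner reflexivity iff it has two elements.
\end{thm}
\begin{proof}
One direction is Lemma~\ref{l:two}. For the other, we use the following facts about a finite algebra in a congruence modular variety.
\begin{itemize}
\item A minimal set of a non-abelian covering pair has two elements and carries polynomial lattice operations. A minimal set $U$ of an abelian pair $\alpha\prec\beta$ is a cell with a Mal'cev polynomial, and each $y\in U$ is $\beta$-related but not $\alpha$-related to some $x\in U$ \cite[Chapter 4 and Theorem 8.5]{HM88}. We call such a set an \df{abelian cell}.
\item There is a term $p$ with $p(y,y,x)=x$ such that $p(x,y,y)\mathrel\alpha x$ whenever $\alpha\prec\beta$ is abelian and $x\mathrel\beta y$ \cite[Chapter 5]{FM87}.
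\item If no covering pair is abelian, then all finite subdirect powers are congruence distributive \cite{HH79}.
\end{itemize}

Let $U=e(A)$ be an abelian cell and $y\in U$. The map $e(p(x,y,y))$ fixes $y$ and is non-constant on $U$. So it is the identity on $U$ by Lemma~\ref{l:cell}(a). Lemma~\ref{l:ret}(a) then gives $p(x,y,y)=x$ on $U$, so Lemma~\ref{l:cell}(b) applies to $U$.

Let $N$ be a minimal set for $0\prec\mu$, where $\mu$ is the least non-zero congruence. The pairs identified by all unary polynomials into $N$ form a congruence that does not contain $\mu$. Hence \emph{polynomials into $N$ separate the points of $A$}. If $N$ is an abelian cell, Lemma~\ref{l:cell}(b) gives $A=N$. The congruences $\ker\chi$ then intersect to zero, so $|A|=2$. From now on, let $N=\{u,v\}$ carry lattice operations and not be an abelian cell.

\medskip\noindent\emph{There is no abelian cell.}
Suppose that $U=e(A)$ is one. As $\ker e$ is a congruence, $s(x)=p(x,e(u),u)$ satisfies $e(s(x))=x$ on $U$. So $s(U)$ is polynomially isomorphic to $U$ and contains $u$. We may therefore assume $u\in U$. Then $v\notin U$, since $U$ is a cell different from $N$.

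Any two distinct $x,y\in U$ are exchanged by a translation, so some polynomial into $N$ sends $x$ to $u$ and $y$ to $v$. Fix $c\in U\setminus\{u\}$. Taking joins and meets, we obtain polynomials $f,g$ into $N$ such that, on $U$, $f$ takes the value $u$ exactly at $u$, and $g$ takes the value $v$ exactly at $c$. Lemma~\ref{l:ret}(d) gives $c=v$, a contradiction.

\medskip\noindent\emph{The set $N$ is all of $A$.}
All minimal sets are now edges, so $A$ is connected by edges. The algebras of unary and of ternary polynomials are subdirect powers of $\A$, hence congruence distributive. The latter is free on three generators, so $\A$ has J\'onsson terms $d_0,\dots,d_k$ \cite[\S II.12]{BS81}. Thus $d_0$ and $d_k$ are the first and third projections, $d_i(x,y,x)=x$, and consecutive terms agree identically on $(x,x,z)$ or on $(x,z,z)$.

Call two unary polynomials \df{adjacent} if they are $q(\cdot,y)$ and $q(\cdot,y')$ for a binary polynomial $q$ and an edge $\{y,y'\}$. The transitive closure $\Theta$ of adjacency is a congruence of the algebra of unary polynomials, and it identifies all constants. Let $\eta_a$ be the kernel of evaluation at $a$. Then $\Theta\vee\eta_a=1$, so by distributivity
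\[
\Theta=\Theta\vee\bigwedge_{a}\eta_a=\bigwedge_a(\Theta\vee\eta_a)=1.
\]

Suppose $N\ne A$, and let $W$ be a minimal retract properly containing $N$. Let $e$ and $r$ retract onto $W$ and $N$, and take a chain $e=h_0,\dots,h_l=r$ of adjacent polynomials. The polynomials $e(d_i(e,h_j,r))$ also connect $e$ to $r$ by adjacencies. Each fixes $N$ and has values in $W$, so its fixed-point set is $N$ or $W$. Pick two adjacent ones with different fixed-point sets and iterate, as in Lemma~\ref{l:gate}. We obtain a polynomial $q$ and an edge $\{y,y'\}$ such that $q(\cdot,y)$ fixes $W$ and $\rho=q(\cdot,y')$ retracts onto $N$.

Let $f:A\to N$ be a polynomial separating $y$ and $y'$, and name the elements of $N$ so that $f(y)=u$ and $f(y')=v$. Let $z\in W\setminus N$. The polynomial $q(z,\cdot)$ sends $y,y'$ to $z,\rho(z)$. Comparing it with $f$ by Lemma~\ref{l:ret}(c) shows $\rho(z)\ne v$, so $\rho(z)=u$. Comparing two polynomials $q(z,\cdot)$ and $q(z',\cdot)$ now shows that $z$ is unique. Thus $W=\{z,u,v\}$.

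By the same lemma, applied to $q(z,\cdot)$ and $g(q(z,\cdot))$, no polynomial $g$ fixes $u$ and sends $z$ to $v$. Take a polynomial $g:A\to N$ separating $z$ and $u$. Then $g(z)=u$ and $g(u)=v$. Also $g(v)=v$, since otherwise $g^2$ would fix $u$ and send $z$ to $v$. So $g$ and $\rho$ fix $v$, send $z$ to $u$, and differ at $u$. Lemma~\ref{l:ret}(d) gives $z=u$, a contradiction.
\end{proof}

\begin{cor}\label{c:modular}
Let $\A$ lie in a congruence modular variety. If every subdirectly irreducible quotient of $\A$ satisfies central permutation, transitivity, or strong inner reflexivity, then $\A$ has a boolean representation.
\end{cor}
\begin{proof}
By Theorem~\ref{t:modular}, these quotients have two elements. The algebra $\A$ is their subdirect product.
\end{proof}

The next example shows that a semilattice operation is not enough in Theorem~\ref{t:main} or Theorem~\ref{t:modular}.

\begin{exa}\label{x:semilattice}
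Let $A=\{0,n,1\}$, where $\land,\lor$ are as usual on $\{0,1\}$ and $n$ is neutral for both. Every non-zero congruence identifies $0$ and $1$. So $\A$ is subdirectly irreducible and has no boolean representation.

Both operations are monotone for $0<n<1$, and a term containing a variable has boolean values on boolean inputs. Hence $R(s,t)$ contains $(0,0)$ and $(1,1)$ whenever $s,t$ are non-constant. Let $a\ne c$, $b\ne d$, $c\in\{0,1\}$ and $d\ne c$. If $a=b$ or $a=n$, then one of $x$, $x\lor0$, $x\land1$ sends $a$ to $b$ and fixes $c$. So $c\to c$ is strictly better justified than $c\to d$, and $a:b::c:d$ fails. The rule $x\to1$ refutes $0:1::1:0$ in the same way. By the symmetries and strong reflexivity, the only proportions are $a:a::c:c$ and $a:b::a:b$. Thus Lepage's postulates hold.
\end{exa}

\section{Comparison}\label{s:comparison}

The closest earlier work is \cite{Antic24}, which computes the proportions of several two-element algebras and deduces the postulates. Theorem~\ref{t:main} runs in the opposite direction and has no bound on the size of the finite algebra. The counterexamples in \cite[Theorem 28]{Antic22} show that the postulates can fail, without describing where they hold. Anti\'c \cite{AnticMono} obtains the difference proportion from the successor function on the natural numbers. Theorem~\ref{t:simple} shows that, among finite simple algebras with all elements named, its analogues modulo a prime are the only non-boolean models of the postulates. Algorithms for proportions in finite algebras are given in \cite{AnticII}.

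In \cite{Miclet09}, proportions between boolean vectors are coordinatewise by definition, and \cite{BMP19} studies proportions in lattices that are designed to satisfy central permutation. Here the definition is fixed in advance. Both the coordinates and the coordinatewise rule are consequences of the postulate.

Several of our tools are borrowed. The partitions in Lemma~\ref{l:coord} adapt Djokovi\'c's construction for subgraphs of hypercubes \cite{Djokovic73}. The maps $\gamma_U$ are the gate projections of median algebras \cite{BH83}, and their stepwise construction mirrors Mulder's expansions \cite{Mulder78}. The deformation of polynomials by J\'onsson terms is in the spirit of Larose and Z\'adori \cite{LZ97}. Subdirect products of two-element algebras also arise in the work of Idziak and Krzaczkowski \cite{IK17} on circuit satisfiability, which, like Corollary~\ref{c:modular}, imposes its hypothesis on quotients.

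\section{Future Work}

We do not know whether central permutation in $\A$ alone, without a hypothesis on quotients, yields a boolean representation in every congruence modular variety. Our argument needs the maps $\gamma_U$, which we obtain from a majority polynomial. Beyond congruence modularity, Example~\ref{x:semilattice} shows that the answer must take a different form. Infinite algebras, and algebras with unnamed elements, are not covered by our results.

\section{Conclusion}

For finite algebras with all elements named and with a majority or a Mal'cev polynomial, we have determined when Anti\'c's proportions satisfy Lepage's postulates. They do so exactly when the algebra consists of bit vectors and no two Klein coordinates are coupled. The proportions are then assembled from the models of Klein and of Miclet and Prade. Within this class, the two boolean models therefore account for every case in which the algebraic and the axiomatic approach agree.

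\end{document}
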